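# The Worst Case Rate of Monotone Retargeting for Preference Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The retargeted matrix completion estimator of Gunasekar, Koyejo and Ghosh searches over all scores that respect the observed rankings with a margin, and fits them with a matrix of small nuclear norm. The search is meant to undo unknown monotone distortions of a rank $r$ matrix. We ask whether it does, and determine the worst case Spearman loss along the whole regularization path. Fix $r\ge3$ and let each entity rank about $R$ items without noise. Once a small fixed fraction of items and entities is set aside, the best tuned estimator has worst case loss $R^{-1/(r-1)}$, up to powers of $\log R$. With nothing set aside, the exponent lies between $1/r$ and $1/(r-1)$, and a max norm variant attains $1/(r-1)$. The upper bounds need no incoherence, smoothness or choice model, and do not depend on the number of items. The lower bound holds on one incoherent matrix for all regularization parameters at once. It shows that retargeting has the same worst case exponent as least squares on the observed ranks. The construction also determines the smallest communication discrepancy of $n$ points and $n$ halfplanes up to a factor $\log n$.

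## 1 Introduction

In collaborative preference completion, each entity orders a few items from a common pool, and the aim is to predict how it would order the rest. The usual model has a preference matrix $\Theta^*$ of small rank $r$, whose columns reach the observer through unknown increasing maps. Such maps preserve the rankings but can destroy the low rank.

Gunasekar, Koyejo and Ghosh [1] addressed this with a convex program, *retargeted matrix completion* (RMC). It replaces the observed scores by free targets, which must follow the observed order with gaps of at least $\epsilon$. It then fits the targets under a nuclear norm penalty. Without noise, a large multiple of $\Theta^*$ is an admissible target, so the program is free to rediscover the low rank matrix. That multiple may have an enormous nuclear norm, however. The generalization bound in [1] concerns a surrogate loss and is stated through the nuclear norm of the output. It does not involve $r$.

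This leaves two questions about the estimator.

1. Does low rank alone imply that RMC learns the rankings?
2. Does the search over targets restore the sample size of a rank $r$ model, or does it do no better than taking the observed ranks as targets?

The answer to the first question is yes. For the second, retargeting does no better than the ranks in the worst case. To reach Spearman loss $\eta$, RMC needs lists of length about $\eta^{-(r-1)}$. An exact rank constraint needs only $r/\eta$, up to a logarithm.

Our contributions are as follows.

- We bound the ranking loss of RMC for every rank $r$ matrix without ties, even when the list length stays bounded as the matrix grows (Section 4). To our knowledge this is the first polynomial time guarantee for this model that assumes nothing about $\Theta^*$ beyond its rank.
- We prove a matching lower bound for every value of the regularization parameter (Section 5). It applies to the ranking loss of the actual minimizers.
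- We construct $n$ points and $n$ halfplanes with communication discrepancy $O(n^{-1/4})$ (Section 5.2). The best earlier bound we know is $O(n^{-1/6}\log^{3/2}n)$, and $\Omega(n^{-1/4}/\log n)$ holds for all configurations [2].

### 1.1 Notation

We write $\|X\|_*$, $\|X\|_{\rm op}$ and $\|X\|_F$ for the nuclear, operator and Frobenius norms. The max norm $\|X\|_{\max}$ is the least value of $\max_i\|u_i\|\max_j\|v_j\|$ over factorizations $X_{ij}=\langle u_i,v_j\rangle$. For $X\in\mathbb R^{d\times d}$ let $N(X)=\|X\|_*/d$. The submatrix on rows $I$ and columns $J$ is $X_{I\times J}$. Throughout, $r\ge3$ is fixed. The positive constants $c,C$ depend only on $r$ and may change between occurrences.

## 2 Related Work

**Preference Completion:** Monotone retargeting and its margin version come from [3, 4]. Nuclear norm estimators have recovery guarantees under Bradley–Terry and multinomial logit models [5, 6], where the link is known. Ganti et al. [7] treat a single unknown Lipschitz link. The closest consistency result, due to Katz-Samuels and Scott [8], allows a different monotone map for each entity. Their neighborhood method covers general Lipschitz latent variable models. It needs anticoncentration and separation conditions, and lists of length $d^{1/2+\alpha}$ for a $d\times d$ matrix. Our upper bounds are confined to low rank, but need none of these conditions.

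**Nuclear Norm and Max Norm:** Approximating a structured matrix by one with few distinct columns is standard in the analysis of singular value thresholding [9]. Shah et al. [10] showed that soft thresholding is suboptimal for stochastically transitive matrices at every threshold. Our lower bound is of that kind, for an estimator that has no closed form and chooses its own targets. Fast rates are known for max norm balls, and can fail for nuclear norm balls [11]. This is why we set aside a few rows and columns. Lemma 8 adapts the random rounding argument of [12], and Lemma 9 uses the packing and chaining method of geometric discrepancy [13, 14].

**Sign Rank and Discrepancy:** Hatami, Hosseini and Lovett [15] found matrices of sign rank three that have no large margin representation, and Ahmed et al. [2] improved the bound. Our dual witness belongs to this line of Fourier analytic constructions. A margin lower bound does not by itself force ranking errors, since a score can have the right sign and a tiny magnitude. We bridge this gap with items of many scales, an idea related to Beigel's weight growth argument [16].

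## 3 Preference Completion from Noise Free Rankings

There are $d$ items, indexing rows, and $d$ entities, indexing columns. The matrix $\Theta^*$ has no ties within a column.

**Assumption 1 (Sampling).** Let $3\le R\le d$ be an integer and $p=R/d$. Each pair $(i,j)$ belongs to $\Omega$ independently with probability $p$. For each $j$ we observe the total order $y^{(j)}$ that $\Theta^*$ induces on the entries $\Omega_j$ sampled from column $j$.

This is the strict total order case of [1], with one list per entity. The true and the observed normalized ranks are
$$B_{ij}=\frac{\#\{k:\Theta^*_{kj}<\Theta^*_{ij}\}}{d},\qquad Y_{ij}=\frac{\#\{k:(k,j)\in\Omega,\ \Theta^*_{kj}<\Theta^*_{ij}\}}{R}.$$
Put $\Delta=(Rd)^{-1}\sum_\Omega(Y_{ij}-B_{ij})^2$. Given $(i,j)\in\Omega$, the count $RY_{ij}$ is binomial with mean $RB_{ij}$, so $\mathbb E\Delta\le1/R$. A matrix is *isotonic* if each of its columns is nondecreasing along the true order of that column.

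**Definition 1 (Spearman Loss).** For $I,J\subset[d]$ let
$$\ell(X;I,J)=\frac1{d^3}\sum_{j\in J}\sum_{i,k\in I}(B_{kj}-B_{ij})_+\,\mathbb I[X_{kj}\le X_{ij}].$$
The full loss is $\ell(X)=\ell(X;[d],[d])$. The *trimmed loss* $\ell_\kappa(X)$ is the minimum of $\ell(X;I,J)$ over $|I|,|J|\ge(1-\kappa)d$.

Thus $\ell_\kappa\le\ell\le\ell_\kappa+2\kappa$. The identity $\sum_i(\pi(i)-i)^2=2\sum_{i<k,\ \pi(i)>\pi(k)}(k-i)$ of [17] explains the name. If $X$ has no ties, its average Spearman correlation with the truth is $1-\frac{12d^2}{d^2-1}\ell(X)$.

### 3.1 Monotone Retargeted Low Rank Estimator

Let $\mathcal R_{\downarrow\epsilon}(y)$ be the set of vectors that increase by at least $\epsilon$ at each step of the order $y$. The estimator of [1] is any minimizer $\hat X$ of
$$\min_z\ \lambda\|X\|_*+\tfrac12\|z-X_\Omega\|_2^2\quad\text{s.t. } z_{\Omega_j}\in\mathcal R_{\downarrow\epsilon}(y^{(j)})\ \text{ for all } j.\tag{1}$$
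Changing $\epsilon$ only rescales $\lambda$ and $\hat X$ [1, Proposition 1], so we fix $\epsilon=1/R$. Then (1) amounts to minimizing $\tau N(X)+\hat\Phi(X)$, where
$$\tau=\frac{2\lambda}R,\qquad \hat\Phi(X)=\frac1{Rd}\sum_j\operatorname{dist}^2\big(X_{\Omega_j},\mathcal R_{\downarrow\epsilon}(y^{(j)})\big).$$
By $\lambda=0$ we mean the hard margin estimator, which minimizes $N(X)$ subject to $\hat\Phi(X)=0$.

A first sign that (1) is close to regression on ranks is that, on a large region, the targets are just shifted ranks.

**Proposition 1.** *Let $\rho_y\in\mathbb R^n$ be the centered rank vector of $y$ with spacing $\epsilon$, and let $\bar x$ be the mean of $x$. The projection of $x$ onto $\mathcal R_{\downarrow\epsilon}(y)$ equals $\rho_y+\bar x\mathbf 1$ for every total order $y$ if and only if $x-\bar x\mathbf 1$ lies in the permutohedron $\operatorname{conv}\{\rho_y\}$.*

This is an instance of the known link between isotonic regression and the permutohedron [18]. Outside the permutohedron the targets can stretch without limit, and a lower bound must account for this.

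## 4 Generalization Error

The first result holds for any $\Theta^*$, of low rank or not.

**Theorem 2 (Ranking Bound).** *With probability at least $1-C/R$, for all $X$ and all $\kappa\in(0,1)$,*
$$\ell_\kappa(X)\le C\Big(\hat\Phi(X)+\Delta+\frac{(1+N(X)^2)\log^3R}{\kappa R}\Big).$$
*The rows and columns to set aside can be read off from the singular value decomposition of $X$.*

To bring in the rank, define
$$\delta_*=R^{-1/(r-1)},\qquad \delta_\lambda=\min\big\{1,\ \max\{\tau^{2/r},\delta_*\}\big\}.$$

**Theorem 3 (Upper Bound).** *Let $\operatorname{rank}\Theta^*\le r$. With probability at least $1-C/\sqrt R$, for all $\lambda\ge0$, all minimizers $\hat X$ and all $\kappa\in(0,1)$,*
$$\ell_\kappa(\hat X)\le C\kappa^{-1}\delta_\lambda\log^3R.$$
*On the same event, the choice $\lambda=\sqrt R/2$ gives $\ell(\hat X)\le CR^{-1/r}\log^{3/2}R$.*

Neither $\lambda=0$ nor $\lambda=\sqrt R/2$ requires knowledge of $r$. The rate improves when the scores of each entity are well spread.

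**Corollary 4.** *Suppose $\Theta^*$ is scaled so that $|B_{ij}-F_j(\Theta^*_{ij})|\le R^{-1/2}$ for all $i,j$, for some $1$-Lipschitz functions $F_j$. Then at $\lambda=0$,*
$$\mathbb E\,\ell_\kappa(\hat X)\le C(1+N(\Theta^*)^2)\,\frac{\log^3R}{\kappa R}.$$

So the margin acts as a Lipschitz assumption on the distribution function of the scores. The next section shows what happens without it.

## 5 Lower Bound

**Theorem 5 (Lower Bound).** *There is $\kappa_0>0$, depending only on $r$, with the following property. For each $R\ge C$ there is an integer $d_0\in[R,CR\log R]$ such that, for every multiple $d\le e^{cR}$ of $d_0$, some $\Theta^*$ of rank at most $r$ satisfies*
$$\ell(\hat X)\ \ge\ \ell_{\kappa_0}(\hat X)\ \ge\ \frac{c\,\delta_\lambda}{\log^4R}\ \ge\ \frac{c\,R^{-1/(r-1)}}{\log^4R}$$
*for all $\lambda\ge0$ and all minimizers $\hat X$ simultaneously, with probability at least $1-C/\sqrt R$.*

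Hence the worst case trimmed loss is $\delta_\lambda$, up to logarithms, at every point of the regularization path. The lower bound also holds for Kendall distance, since the weights in Definition 1 are at most one.

### 5.1 The Hard Instance

Let $q=r-2$, $m=\lceil C_1/\delta_*\rceil$ and $L=\lceil C_2\log R\rceil$, where $C_1,C_2$ are large constants. An *item type* is a pair $(x,s)$ with $x\in[m]^q$ and $s$ an integer in $(-2rm,2rm]$. An *entity type* is a pair $(w,t)\in[m]^q\times[m]$. Set
$$P_{(x,s),(w,t)}=s-t-\frac{\langle x,w\rangle}m+\frac1{2m},\qquad S=\operatorname{sign}P.$$
Then $P$ has rank at most $r$, and $1/(2m)\le|P|\le3rm$ entrywise. Each sign fills at least a quarter of each column.

Let $d_0=4rLm^{r-1}$. Split the items into *levels* $G_1,\dots,G_L$ of size $d/L$, each containing all item types equally often. All entity types also occur equally often. Extend $P$ and $S$ to $d\times d$ matrices through the types, and put
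$$\Theta^*_{ij}=\zeta_i\,(13rm^2)^h\,P_{ij}\qquad(i\in G_h),\tag{2}$$
where generic $\zeta_i\in[1,2]$ remove ties. Rescaling rows preserves the rank. If $G_h^\pm$ are the items of $G_h$ with $S_{ij}=\pm1$, then the true order of entity $j$ is
$$G_L^-<\dots<G_1^-<G_1^+<\dots<G_L^+.$$
A halfspace decides whether an entity likes an item, and the level decides how strongly.

The proof of Theorem 5 has three steps. The estimate has norm polynomial in $R$, so it cannot grow geometrically across many levels. On a run of levels where it barely grows, its monotone fit is close to an affine image of $S$. A matrix of small norm cannot follow the jump of $S$ near $P=0$, and each large deviation moves an item past a whole level.

The instance is easy for ordinary matrix completion. An affine function on a product grid has squared maximum at most $C$ times its mean square. Applying this on $G_L$ and on the entity types shows that (2) has incoherence $O(L)$. Nuclear norm minimization on the undistorted scores therefore recovers it exactly, with high probability, once $R\ge CL\log^2d$ [19].

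### 5.2 Comparisons and Consequences

**Proposition 6 (Baselines).** *Let $\operatorname{rank}\Theta^*\le r$.*

**(A) Frozen Targets:** *Theorem 3 remains true if $z$ in (1) is fixed at the observed ranks $Y_\Omega$.*

**(B) Max Norm:** *Replace $N(X)$ by $\|X\|_{\max}$ in the objective, and let $\tau\ge\delta_*^{r/2}$. Then $\ell(\hat X)\le C\delta_\lambda\log^2R$ with probability at least $1-C/\sqrt R$. Theorem 5 remains true for these $\tau$.*

**(C) Rank Constraint:** *With probability at least $1-e^{-d}$, every matrix $X$ of rank at most $r$ that has no ties and reproduces the lists satisfies $\ell(X)=O(r\log d/R)$.*

By (A), retargeting does not improve the worst case exponent of the trimmed loss. By (B), a semidefinite program attains that exponent with nothing set aside. Part (C) is the counting argument of [20]. We include it to show that the slow rate is a property of the estimator, since the data permit a much faster one.

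The communication discrepancy of a sign matrix $S$ is $\min_\pi\max_{I,J}|\sum_{I\times J}\pi_{ij}S_{ij}|$, where $\pi$ ranges over probability distributions on the entries.

**Corollary 7.** *For every $n$ there are $n$ points and $n$ halfplanes in the plane whose membership matrix has communication discrepancy $O(n^{-1/4})$.*

## 6 Conclusion

Low rank alone makes retargeted matrix completion consistent, but in the worst case only at a nonparametric rate, and frozen ranks achieve the same rate. The exponent is exactly $1/(r-1)$ for the trimmed loss of (1), and for the full loss of its max norm variant. For the full loss of (1) we have only placed it between $1/r$ and $1/(r-1)$. We have not treated noise, ties or general partial orders.

## A Estimator

### A.1 Proof of Proposition 1

We have $\mathcal R_{\downarrow\epsilon}(y)=\rho_y+\mathcal C$, where the cone $\mathcal C$ is generated by $\pm\mathbf 1$ and the indicators of the top $k$ items of $y$. The vector $x-\bar x\mathbf 1-\rho_y$ is orthogonal to $\mathbf 1$. So $\rho_y+\bar x\mathbf 1$ is the projection exactly when, for every $k$, the sum of $x_i-\bar x$ over the top $k$ items is at most $\epsilon k(n-k)/2$. Requiring this for every $y$ imposes it on every set of $k$ items. By Rado's theorem, these inequalities describe the permutohedron. ∎

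## B Generalization Error

### B.1 Background

**(F1) Factorization.** An $a\times b$ matrix has $\|X\|_*\le\sqrt{ab}\,\|X\|_{\max}$. For a $d\times d$ matrix, the singular value decomposition gives $X_{ij}=\langle u_i,v_j\rangle$ with $\sum\|u_i\|^2=\sum\|v_j\|^2=dN(X)$. By Markov's inequality, there are $I,J$ of size at least $(1-\kappa)d$ with $\|X_{I\times J}\|_{\max}\le N(X)/\kappa$.

**(F2) Grothendieck's inequality** (see [21]). If $\|X\|_{\max}\le\mu$, then $X/(2\mu)$ is a convex combination of rank one sign matrices.

**(F3) Packing lemma** [13; 14, Section 5.3]. Suppose a set system on a finite probability space has at most $Cn^{r-1}$ traces on any $n$ points. Then a subfamily whose pairwise symmetric differences have measure at least $\delta$ has at most $C'\delta^{-(r-1)}$ members. The usual statement is for the uniform measure, and weights are handled by repeating points.

The next lemma transfers squared error from the sample to a submatrix.

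**Lemma 8.** *With probability at least $1-C/R$, the following holds for all integers $n\in[d/R,d]$ and $\mu\in[1,R]$. Let $|I|,|J|\le n$, let $\|X_{I\times J}\|_{\max}\le\mu$, and let $H$ be isotonic with entries in $[-3\mu,3\mu]$. Then $E=X-B-H$ satisfies*
$$p\sum_{I\times J}E_{ij}^2\le C\sum_{\Omega\cap(I\times J)}E_{ij}^2+Cn\mu^2\log^2R.$$

**Proof:** Divide each column into $R$ blocks according to $\lfloor RB_{ij}\rfloor$. Each block has at most $2d/R$ entries. Fix $n$, $\mu$ and a scale $\gamma$ in $\Gamma=\{\mu,\mu/2,\mu/4,\dots\}\cap[1/R,\mu]$. Put $k=\lceil24\mu^2\gamma^{-2}\log R\rceil$.

Let $\mathcal T$ be the family of sets
$$T=\{(i,j)\in I\times J:\ H'\text{ is constant on the block of }(i,j),\ |X'_{ij}-B_{ij}-H'_{ij}|>3\gamma\}.$$
Here $|I|,|J|\le n$, the matrix $X'$ is $2\mu$ times an average of $k$ rank one sign matrices on $I\times J$, and $H'$ is isotonic with entries in $\gamma\mathbb Z\cap[-4\mu,3\mu]$.

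There are at most $(eR)^{2n}$ pairs $(I,J)$, and at most $2^{2nk}$ choices of $X'$ for each. The entries of $H'$ take at most $V=8\mu/\gamma$ values. Only their minima and maxima on the blocks matter, which leaves at most $(2R+1)^V$ choices per column of $J$. Hence $\log|\mathcal T|\le Cn\mu^2\gamma^{-2}\log R$.

For each $T$ we have $\mathbb E e^{-|\Omega\cap T|}\le e^{-p|T|/2}$. By Markov's inequality, except with probability $R^{-5n}$,
$$p|T|\le2|\Omega\cap T|+2\log|\mathcal T|+10n\log R\quad\text{for all }T\in\mathcal T.\tag{3}$$
With probability at least $1-C/R$, (3) holds for all $n,\mu,\gamma$, and also $|\Omega|\le2Rd$. Fix such an $\Omega$.

Given $X$ and $H$, take $H'=\gamma\lfloor H/\gamma\rfloor$, and form $X'$ by sampling $k$ independent terms from (F2). Let $Q$ be the set of entries with $|X'_{ij}-X_{ij}|>\gamma$. By Hoeffding's inequality, each entry lies in $Q$ with probability at most $2e^{-k\gamma^2/(8\mu^2)}\le R^{-2}$. So some outcome has $p|Q|+2|\Omega\cap Q|\le5d/R\le5n$.

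An entry of $I\times J$ with $|E_{ij}|>5\gamma$ lies in $T$, in $Q$, or in one of the at most $nV$ nonconstant blocks. An entry of $T\setminus Q$ has $|E_{ij}|>\gamma$. Therefore (3) gives
$$p\,\#\{(i,j)\in I\times J:|E_{ij}|>5\gamma\}\le2\,\#\{(i,j)\in\Omega\cap(I\times J):|E_{ij}|>\gamma\}+Cn\mu^2\gamma^{-2}\log R.$$
Multiply by $\gamma^2$ and sum over the $O(\log R)$ scales. On $I\times J$ we have $|E_{ij}|\le5\mu$, so
$$E_{ij}^2\le\frac{100}{R^2}+100\sum_{\gamma\in\Gamma}\gamma^2\,\mathbb I[|E_{ij}|>5\gamma],\qquad \sum_{\gamma\in\Gamma}\gamma^2\,\mathbb I[|E_{ij}|>\gamma]\le\tfrac43E_{ij}^2.$$
The lemma follows. ∎

### B.2 Proof of Theorem 2

Let $z$ be the optimal targets for $X$. Then $z-Y$ is nondecreasing along each list, so it extends to an isotonic matrix $H$. This matrix satisfies
$$\sum_\Omega(X-B-H)_{ij}^2\le2Rd\,(\hat\Phi(X)+\Delta).\tag{4}$$
Put $e_{ij}=\min\{1,|X-B-H|_{ij}\}$.

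If $B_{kj}>B_{ij}$ and $X_{kj}\le X_{ij}$, then $B_{kj}-B_{ij}\le e_{ij}+e_{kj}$, because $H$ is isotonic. Charge this pair to the endpoint with the larger $e$. An entry $(i,j)$ is charged by at most $4de_{ij}$ pairs, each of weight at most $2e_{ij}$. Hence, for all $I,J$,
$$\ell(X;I,J)\le8d^{-2}\sum_{I\times J}e_{ij}^2.\tag{5}$$

Let $H^\mu$ be $H$ clipped to $[-3\mu,3\mu]$. It is isotonic. If $\mu\ge1$ and $|X_{ij}|\le\mu$, then $|X_{ij}-B_{ij}|\le3\mu-1$, and so
$$e_{ij}\le|X-B-H^\mu|_{ij}\le|X-B-H|_{ij}.\tag{6}$$

Let $M=\max\{1,N(X)\}$. We may assume $M^2/\kappa\le R/4$, since otherwise the claim is trivial. Take the factorization in (F1) and let $I=\{i:\|u_i\|^2\le M/\kappa\}$. Split $I$ into $I_0=\{i:\|u_i\|^2\le M\}$ and
$$I_a=\{i\in I:\ 2^{a-1}M<\|u_i\|^2\le2^aM\},\qquad 2\le2^a\le2/\kappa.$$
Then $|I|\ge(1-\kappa)d$ and $|I_a|\le2^{1-a}d$. Define $J$ and $J_b$ in the same way.

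Apply Lemma 8 on $I_a\times J_b$ to $H^\mu$, with
$$\mu=\lceil2^{(a+b)/2}M\rceil,\qquad n=\min\{d,\lceil2^{1-\min(a,b)}d\rceil\}.$$
These values are admissible, and $n\mu^2\le CdM^22^{\max(a,b)}$. Also $\sum_{a,b}2^{\max(a,b)}\le C\kappa^{-1}\log R$. Summing over $a,b$ and using (4) and (6), we get
$$p\sum_{I\times J}e_{ij}^2\le CRd\,(\hat\Phi(X)+\Delta)+C\kappa^{-1}dM^2\log^3R.$$
Divide by $pd^2=Rd$ and apply (5). ∎

### B.3 Proof of Theorem 3

**Lemma 9.** *Let $\operatorname{rank}\Theta^*\le r$ and $0<\delta\le1$. There is $A\in[0,1]^{d\times d}$ with $\|A-B\|_F^2\le\delta d^2$ and $\|A\|_{\max}\le C\delta^{1-r/2}$.*

**Proof:** Fix probability vectors $\alpha,\alpha'$ on $[d]$ with entries at least $1/(2d)$. Give the item pair $(i,k)$ mass $\alpha_i/d$, and associate with entity $j$ the set $\{(i,k):\Theta^*_{ij}>\Theta^*_{kj}\}$. These sets are cut out by homogeneous halfspaces in $\mathbb R^r$, so they have $O(n^{r-1})$ traces on $n$ points. If $D(j,j')$ is the mass of the symmetric difference of two of them, then
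$$\sum_i\alpha_i(B_{ij}-B_{ij'})^2\le\sum_i\alpha_i|B_{ij}-B_{ij'}|\le D(j,j').$$

By (F3), the entities have a $2^{-a}$-net for $D$ of size at most $C2^{a(r-1)}$. Form $A^{(a)}$ by replacing each column of $B$ with that of a nearest net point, and put $A^{(-1)}=0$. After entry $(i,j)$ is multiplied by $\sqrt{\alpha_i\alpha'_j}$, the difference $A^{(a)}-A^{(a-1)}$ has rank at most $C2^{a(r-1)}$ and Frobenius norm at most $3\cdot2^{-a/2}$. Its nuclear norm is thus at most $C2^{a(r-2)/2}$.

Sum up to the first $a$ with $2^{-a}\le\delta/2$. This gives $A\in[0,1]^{d\times d}$ with $\|A-B\|_F^2\le\delta d^2$, and a factorization $A_{ij}=\langle u_i,v_j\rangle$ with
$$\sum_i\alpha_i\|u_i\|^2=\sum_j\alpha'_j\|v_j\|^2\le M:=C\delta^{1-r/2}.$$

Let $\mathcal K\subset\mathbb R^{2d}$ consist of the vectors $((\|u_i\|^2)_i,(\|v_j\|^2)_j)$, over all factorizations of all $A\in[0,1]^{d\times d}$ with $\|A-B\|_F^2\le\delta d^2$. Concatenating factors shows that $\mathcal K$ is convex. Given a probability vector $\omega$ on the $2d$ coordinates, we can choose $(\alpha,\alpha')\ge\omega/2$ above. So some point of $\mathcal K$ has inner product at most $4M$ with $\omega$. Hence no hyperplane separates $\mathcal K$ from $(-\infty,5M)^{2d}$, and the two sets meet. ∎

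**Lemma 10.** *Let $\operatorname{rank}\Theta^*\le r$. With probability at least $1-C/\sqrt R$, we have $\Delta\le\delta_*$, and for all $\lambda\ge0$ and all minimizers,*
$$N(\hat X)\le C\delta_\lambda^{1-r/2},\qquad\hat\Phi(\hat X)\le C\delta_\lambda.$$

**Proof:** By Markov's inequality, $\Delta>\delta_*$ has probability at most $1/(R\delta_*)\le R^{-1/2}$. For each $\delta\in\{\delta_*,2\delta_*,4\delta_*,\dots\}\cap(0,1]$, take $A_\delta$ from Lemma 9. Chernoff bounds give $|\Omega|\le2Rd$ and $\sum_\Omega(A_\delta-B)_{ij}^2\le2Rd\delta$ for all these $\delta$, except with probability $C/R$. The targets $Y_\Omega$ are admissible, so
$$\hat\Phi(A_\delta)\le\frac1{Rd}\sum_\Omega(A_\delta-Y)_{ij}^2\le6\delta.$$

If $\delta_*^{r/2}\le\tau\le1$, compare $\hat X$ with $A_\delta$ for $\delta\in(\delta_\lambda/2,\delta_\lambda]$. Since $\tau=\delta_\lambda^{r/2}$, this gives $\tau N(\hat X)+\hat\Phi(\hat X)\le C\delta_\lambda$.

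If $\tau>1$, compare with $0$, for which $\hat\Phi(0)\le(Rd)^{-1}\sum_\Omega Y_{ij}^2\le6$.

If $\tau<\delta_*^{r/2}$, let $X^\sharp$ equal $Y$ on $\Omega$ and $A_{\delta_*}$ elsewhere. Then $\hat\Phi(X^\sharp)=0$. Using $\|\cdot\|_*\le\sqrt d\,\|\cdot\|_F$ and $R\delta_*=\delta_*^{2-r}$,
$$N(X^\sharp)\le N(A_{\delta_*})+\sqrt{6R\delta_*}\le C\delta_*^{1-r/2}.$$
Optimality gives $N(\hat X)\le N(X^\sharp)$ and $\hat\Phi(\hat X)\le\tau N(X^\sharp)\le C\delta_*$. ∎

Insert Lemma 10 into Theorem 2. The first claim of Theorem 3 follows from $\delta_\lambda^{2-r}/R\le\delta_*$. At $\lambda=\sqrt R/2$ we have $\delta_\lambda=R^{-1/r}$, and so
$$\ell(\hat X)\le2\kappa+CR^{-1/r}+C\kappa^{-1}R^{-2/r}\log^3R.$$
Take $\kappa=R^{-1/r}\log^{3/2}R$. If this is at least one, the claim is trivial. ∎

### B.4 Proof of Corollary 4

Let $X^\sharp_{ij}=\Theta^*_{ij}+(Y_{ij}-F_j(\Theta^*_{ij}))\,\mathbb I[(i,j)\in\Omega]$. The map $t\mapsto t-F_j(t)$ is nondecreasing, so $\hat\Phi(X^\sharp)=0$. Moreover,
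$$N(X^\sharp-\Theta^*)^2\le\|X^\sharp-\Theta^*\|_F^2/d\le2R\Delta+2|\Omega|/(Rd),$$
which has expectation at most $4$. Hence $\mathbb EN(\hat X)^2\le2N(\Theta^*)^2+8$, and Theorem 2 applies. ∎

## C Lower Bound

### C.1 A Dual Witness

Fix a smooth odd function $\psi$, supported in $[-1,1]$, with $|\psi|\le1$, $\int_0^1\psi>0$ and $|\hat\psi(\xi)|\le C|\xi|^{q/2}$. A small multiple of $\varphi^{(2q+1)}$ will do, where $\varphi$ is smooth, even, supported in $[-1,1]$, and has $\varphi^{(2q)}(0)<0$. For $q=1$ the condition on $\hat\psi$ follows from oddness, and we choose $\psi\ge0$ on $[0,1]$ instead.

**Lemma 11.** *There are constants $K_0\ge1$ and $c_1>0$ such that, for $K_0/m\le\sigma\le1$, the matrix $W=\psi(P/(\sigma m))$ indexed by types has these properties:*

1. *the average of $|W|$ over any row is at most $3\sigma$;*
2. *the average of the entrywise product of $W$ and $S$ over any column is at least $c_1\sigma$;*
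3. *$\|W\|_{\rm op}\le C\sigma^{r/2}m^{r-1}$.*

**Proof:** Put $K=\sigma m$. For fixed $x,s,w$, at most $3K$ values of $t$ have $|P|<K$. This proves property 1.

For fixed $x,w,t$, every integer $s$ with $|P|<K$ lies in the allowed range. The function $\psi\cdot\operatorname{sign}$ is Lipschitz, so the sum over $s$ of $\psi(P/K)\operatorname{sign}P$ is $2K\int_0^1\psi+O(1)$. This proves property 2 for large $K_0$.

For property 3, let $s$ and $t$ range over all integers, which can only increase the norm. The resulting operator is a convolution in $s-t$ with matrix coefficients indexed by $(x,w)$. Poisson summation, applied to its symbol, gives
$$\|W\|_{\rm op}\le\sup_{\xi_0}\ K\sum_{\xi\in\xi_0+\mathbb Z}|\hat\psi(K\xi)|\,\|F_\xi\|_{\rm op}^q,\qquad F_\xi=\big(e^{-2\pi\mathrm i\,\xi ab/m}\big)_{a,b\in[m]}.\tag{7}$$

We claim that $\|F_\xi\|_{\rm op}^2\le6m\max\{|\xi|,1/|\xi|\}$ for $\xi\ne0$. For $|\xi|>m/2$ this follows from $\|F_\xi\|_{\rm op}\le m$. Otherwise we use the large sieve [22]: if the frequencies $\omega_a$ are $\eta$-separated modulo one, then $(e^{2\pi\mathrm i\,\omega_ab})$, with $b\in[m]$, has squared operator norm at most $m+1/\eta$. Split the rows of $F_\xi$ into at most $1+2|\xi|$ runs of at most $\lfloor m/|\xi|\rfloor$ consecutive indices. Within a run the frequencies are $|\xi|/m$-separated. Thus $\|F_\xi\|_{\rm op}^2\le(1+2|\xi|)(m+m/|\xi|)$, which proves the claim.

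In the sum in (7), the term $\xi=0$ vanishes. The at most two terms with $0<|\xi|\le1$ are each at most $C(Km)^{q/2}$. By the rapid decay of $\hat\psi$, each other term is at most $Cm^{q/2}\xi^{-2}$. Hence $\|W\|_{\rm op}\le CK(Km)^{q/2}=C\sigma^{r/2}m^{r-1}$. ∎

**Proof of Corollary 7:** Take $r=3$, $m=\lfloor\sqrt{n/12}\rfloor$ and $\sigma=K_0/m$, with $n$ large. On types, $S$ is the membership matrix of $12m^2$ points $(x,s)$ and $m^2$ halfplanes. By our choice of $\psi$, we have $W_{ij}=|W_{ij}|S_{ij}$. Let $\pi$ be proportional to $|W|$. By Lemma 11, $\sum|W_{ij}|\ge c\sigma m^4$, while every rectangle has $|\sum_{I\times J}W_{ij}|\le C\sigma^{3/2}m^4$. The discrepancy is therefore $O(\sigma^{1/2})=O(n^{-1/4})$. Add points and halfplanes of zero mass to reach $n$ of each. ∎

### C.2 From Small Norm to Inversions

We now work with the instance (2). For an isotonic matrix $Z$ and an entity $j$, let
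$$a_h=\min_{i\in G_h^-}Z_{ij},\qquad b_h=\max_{i\in G_h^+}Z_{ij},\qquad g_h=b_h-a_h.$$
Then $a_h$ is nonincreasing and $b_h$ is nondecreasing in $h$. Call $j$ *$\beta$-spread* if $g_{h_0}\ge\beta$, where $h_0=\lceil(1-\beta)L\rceil$. The next lemma is deterministic.

**Lemma 12.** *For each $\beta\in(0,1/4]$ there are positive constants $\kappa_\beta\le\beta/2$, $\eta_\beta$, $c_\beta\le1$, $c'_\beta$ and $C_\beta$, depending only on $\beta$ and $r$, with the following property. Let $L\ge C_\beta\log R$, $1\le\mu\le R$ and $|I|,|J|\ge(1-\kappa_\beta)d$. Suppose that:*

- *$\|X_{I\times J}\|_{\max}\le\mu$, and $\sigma:=c_\beta\,\mu^{-2/(r-2)}\ge K_0/m$;*
- *$Z$ is isotonic with entries in $[-4\mu,4\mu]$, and $\sum_{I\times J}(X-Z)_{ij}^2\le\eta d^2$ for some $0<\eta\le\eta_\beta$;*
- *at least $\beta d$ entities in $J$ are $\beta$-spread.*

*Then $\ell(X;I,J)\ge c'_\beta\,\sigma^2/(\eta L^2)$.*

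**Proof:** Put $\theta=c_1\beta^2/576$. A *cell* is a pair $(h,j)\in[L]\times J$.

*Step 1: many cells are good.* Call $(h,j)$ *flat* if $j$ is $\beta$-spread, $h_0+3\le h\le L-2$, and $g_{h+2}\le(1+\theta)g_{h-3}$. For a spread entity we have $\beta\le g_{h_0}\le g_L\le8R$. By telescoping, at most $5\log(8R/\beta)/\log(1+\theta)$ of the levels in this range fail to be flat. For large $C_\beta$ there are thus at least $\beta^2Ld/2$ flat cells.

Call $(h,j)$ *damaged* if
$$|G_h\setminus I|>\frac d{16L}\qquad\text{or}\qquad\sum_{i\in G_h\cap I}(X-Z)_{ij}^2>\frac{\theta^2\beta^2d}{16L}.$$
There are at most $16(\kappa_\beta+\eta_\beta/(\theta\beta)^2)Ld$ damaged cells. In an undamaged cell, each of $G_h^+$ and $G_h^-$ contains at least $d/(8L)$ items of $I$ with $|X-Z|_{ij}\le\theta\beta$. Call these items *accurate*.

A flat cell $(h,j)$ is *good* if $(h-2,j)$ and $(h+2,j)$ are undamaged. For small $\kappa_\beta$ and $\eta_\beta$, there are at least $\beta^2Ld/4$ good cells.

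In a good cell write $a=a_{h-3}$, $b=b_{h-3}$ and $g=b-a\ge\beta$. By flatness, on levels $h-2,\dots,h+2$,
$$Z_{ij}\in[b,b+\theta g]\ \text{ if }S_{ij}=1,\qquad Z_{ij}\in[a-\theta g,a]\ \text{ if }S_{ij}=-1.\tag{8}$$
Let $T$ be the set of entries $(i,j)$ with $i\in G_h\cap I$ and $(h,j)$ good. Call such an entry *stray* if $|X-Z|_{ij}>2\theta g$, and let $n_s$ be the number of stray entries.

*Step 2: stray entries cause inversions.* Suppose $X_{ij}>Z_{ij}+2\theta g$. Among the two sets of items with the sign of $i$ at levels $h\pm2$, take the one above $i$ in the true order. By (8), each accurate item $k$ in it has
$$X_{kj}\le Z_{kj}+\theta g\le Z_{ij}+2\theta g<X_{ij}.$$
The intermediate level puts at least $d/(4L)$ items between $i$ and $k$, so this inversion has weight at least $1/(4L)$. If $X_{ij}<Z_{ij}-2\theta g$, use the set below $i$ instead. Each inversion is counted at most twice, and therefore
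$$\ell(X;I,J)\ge\frac{n_s}{64L^2d^2}.\tag{9}$$

*Step 3: many entries are stray.* On $T$ define $U_{ij}=(2X_{ij}-a-b)/g$, using the values $a,b,g$ of the cell of $(i,j)$. By (8),
$$|U_{ij}-S_{ij}|\le6\theta+\frac2\beta\,|X-Z|_{ij}\,\mathbb I[(i,j)\text{ is stray}].\tag{10}$$
Take $W$ from Lemma 11, extend it to a $d\times d$ matrix through the types, and put $D=c_1\beta^2\sigma d^2/32$. By properties 1 and 2, if $\kappa_\beta\le c_1\beta^2/24$ then
$$\sum_TW_{ij}S_{ij}\ge\frac{c_1\sigma d}L\cdot\frac{\beta^2Ld}4-3\kappa_\beta\sigma d^2\ge4D,\qquad6\theta\sum_T|W_{ij}|\le18\theta\sigma d^2=D.$$

For each $h$, the part of $T$ in the rows $G_h$ is a rectangle. On it, $U$ arises from $2X$ by column shifts of size at most $8\mu$ and column scalings of size at most $1/\beta$. Its max norm is at most $10\mu/\beta$, so its nuclear norm is at most $10\mu d/(\beta\sqrt L)$. By property 3 and the equal multiplicities of the types, $W$ has operator norm at most $C\sigma^{r/2}d/\sqrt L$ on this rectangle. Summing over $h$,
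$$\Big|\sum_TW_{ij}U_{ij}\Big|\le C\beta^{-1}\mu\,\sigma^{r/2}d^2\le D,$$
provided $c_\beta$ is small.

Now (10) and $|W_{ij}|\le1$ show that the sum of $|X-Z|_{ij}$ over stray entries is at least $\beta D$. By Cauchy–Schwarz, $n_s\,\eta d^2\ge\beta^2D^2$. Insert this in (9). ∎

### C.3 Proof of Theorem 5

The constants are chosen in the following order. Case 1 below uses Lemma 12 with $\beta=1/4$ and fixes a threshold $\tau_0\in(0,1)$. Case 2 uses it with $\beta=(\tau_0/20)^2$. We then take $C_2\ge C_\beta$ and $\kappa_0\le\kappa_\beta/2$ for both values of $\beta$. Finally we take $C_1$ large, and then $R$ large. None of the earlier constants depends on $m$ or $L$.

Let $B^\circ$ be $B$ with centered columns. Let $Y^\circ$ be $Y$ centered on each list, with zeros outside $\Omega$. We work on the events of Lemmas 8 and 10, together with the event
$$\|Y^\circ/p-B^\circ\|_{\rm op}\le\tau_0d/4.\tag{11}$$

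To verify (11), recall that $\log d\le cR$. By Bernstein's inequality, with probability at least $1-C/d$, all rows and columns have at most $2R$ samples, and $|Y^\circ-B^\circ|_{ij}\le C\sqrt{\log d/R}$ on $\Omega$. Let $B^\circ_\Omega$ denote $B^\circ$ with zeros outside $\Omega$. Bounding row and column sums gives $\|Y^\circ-B^\circ_\Omega\|_{\rm op}\le C\sqrt{R\log d}$. The matrix Bernstein inequality gives the same bound for $\|B^\circ_\Omega-pB^\circ\|_{\rm op}$, with the same probability. So the left side of (11) is at most $Cd\sqrt{\log d/R}$, which suffices when $c$ is small.

Fix $\lambda$, a minimizer $\hat X$, and sets $I',J'$ of size at least $(1-\kappa_0)d$. In each case, we intersect them with the sets that (F1) gives for $\kappa=\kappa_\beta/2$. This yields $I\subset I'$ and $J\subset J'$ of size at least $(1-\kappa_\beta)d$, with
$$\|\hat X_{I\times J}\|_{\max}\le2N(\hat X)/\kappa_\beta.$$
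It suffices to bound $\ell(\hat X;I,J)$ from below.

**Case 1: $\tau\le\tau_0$.** By Lemma 10, $\|\hat X_{I\times J}\|_{\max}\le\mu:=\lceil C\delta_\lambda^{1-r/2}\rceil$. We have $\mu^2\le CR\delta_*$, so $\mu\le R$. Take $H$ for $\hat X$ as in Appendix B.2, and put $Z=B+H^\mu$.

The matrix $Z$ is isotonic and bounded by $4\mu$. Its increments are at least those of $B$, so $g_{h_0}\ge3/4-1/d$ and every entity is $1/4$-spread. By (4), (6) and Lemmas 8 and 10, the squared error hypothesis of Lemma 12 holds with
$$\eta=C(\delta_\lambda+\delta_*\log^2R).$$
This is at most $\eta_{1/4}$ when $\tau_0$ is small and $R$ is large, which fixes $\tau_0$. Also $\sigma\ge c\delta_\lambda\ge c\delta_*$, so $\sigma\ge K_0/m$ for large $C_1$. Lemma 12 gives
$$\ell(\hat X;I,J)\ge\frac{c\,\delta_\lambda^2}{\delta_\lambda L^2\log^2R}\ge\frac{c\,\delta_\lambda}{\log^4R}.$$

**Case 2: $\tau>\tau_0$.** We show that the loss is at least $c/L^2$. If $\hat X=0$, all pairs are tied and the loss is at least a constant. Otherwise let $X=\hat X/N(\hat X)$, which has the same loss. Then $\|X\|_F\le\|X\|_*=d$ and $\|X_{I\times J}\|_{\max}\le\mu:=2/\kappa_\beta$.

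By Proposition 1, $\nabla\hat\Phi(0)=-2Y^\circ/(Rd)$. Comparing $\hat X$ with $0$ and using convexity gives $\tau N(\hat X)\le2\langle Y^\circ,\hat X\rangle/(Rd)$. With (11), this yields
$$\langle B^\circ,X\rangle\ge\tau_0d^2/4.\tag{12}$$

For each $j\in J$, sort the values $(X_{ij})_{i\in I}$ along the true order. Extend the result to an isotonic matrix $Z$ bounded by $\mu$. Write $\ell_j=d\,\ell(X;I,\{j\})$.

For a threshold $t$, the sets $\{i\in I:X_{ij}>t\}$ and $\{i\in I:Z_{ij}>t\}$ have equal size. Suppose each has $k$ items outside the other. These items form $k^2$ inversions of average weight at least $k/d$, so $k\le d\,\ell_j^{1/3}$. Integrating over $t\in[-\mu,\mu]$ gives $\sum_{i\in I}|X-Z|_{ij}\le4\mu d\,\ell_j^{1/3}$. By Jensen's inequality,
$$\sum_{I\times J}(X-Z)_{ij}^2\le8\mu^2d^2\,\ell(X;I,J)^{1/3}.$$
Let $\eta=\min\{\eta_\beta,\beta^2\}$. If the right side exceeds $\eta d^2$, the loss is at least a constant and we are done. So assume that it does not.

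We claim that at least $\beta d$ entities of $J$ are $\beta$-spread. Suppose not. Let $T$ be the rectangle formed by the items of $I$ at levels at most $h_0$ and the entities of $J$ that are not spread. It contains at least half of the rows, and its complement has at most $3\beta d^2$ entries.

Let $\bar X$ have constant columns. For the columns of $T$, its value is the mean of that column of $X$ over the rows of $T$, and for the other columns it is zero. Then $\|\bar X\|_F\le\sqrt2\,d$ and $\langle B^\circ,\bar X\rangle=0$. On each column of $T$, the matrix $Z$ varies by less than $\beta$, so $\sum_T(X-\bar X)_{ij}^2\le(2\beta d)^2$. Apply Cauchy–Schwarz on $T$ and on its complement, with $|B^\circ_{ij}|\le1/2$:
$$\langle B^\circ,X\rangle=\langle B^\circ,X-\bar X\rangle\le\beta d^2+\tfrac12\sqrt{3\beta}\,(1+\sqrt2)\,d^2\le4\sqrt\beta\,d^2=\tau_0d^2/5.$$
This contradicts (12), which proves the claim.

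Lemma 12 now applies with constant $\mu$, $\sigma$ and $\eta$, and gives $\ell(X;I,J)\ge c/L^2$. ∎

### C.4 Proof of Proposition 6

**(A)** Every comparison in the proof of Lemma 10 uses the targets $Y_\Omega$, and the normalized squared loss to $Y_\Omega$ dominates $\hat\Phi$. So Lemma 10 holds for the frozen estimator, and Theorem 2 applies to its output.

**(B)** Lemma 9 bounds the max norm. The first two cases of Lemma 10 therefore give $\|\hat X\|_{\max}\le C\delta_\lambda^{1-r/2}$ and $\hat\Phi(\hat X)\le C\delta_\lambda$. For large $R$, apply Lemma 8 with $I=J=[d]$, and then (4)–(6). For bounded $R$ the upper bound is trivial.

Appendix C.3 uses optimality only through Lemma 10 and the inequality $\tau N(\hat X)\le2\langle Y^\circ,\hat X\rangle/(Rd)$. Both remain valid, because $N(X)\le\|X\|_{\max}$.

**(C)** The rankings of a rank $r$ matrix are determined by the signs of at most $d^3$ quadratic polynomials in $2rd$ variables. By Warren's theorem, as used in [20], there are at most $d^{O(rd)}$ such profiles of rankings.

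Fix a profile, and let $\ell_j=d\,\ell(X;[d],\{j\})$. Let $k_j$ be the maximum, over $t$, of the number of true top $t$ items of entity $j$ that are missing from its predicted top $t$. The absolute rank displacements of entity $j$ sum to at most $2dk_j$, and their squares sum to $2d^3\ell_j$. Hence $k_j\ge d\ell_j$.

At the maximizing $t$, a list that agrees with the profile must avoid either all $k_j$ missing items or all $k_j$ items that replace them. This has probability at most $2e^{-R\ell_j}$. So the profile reproduces all the lists with probability at most $2^de^{-Rd\,\ell(X)}$. A union bound over the profiles completes the proof. ∎
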